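# Bicriterial and restricted planar 2-Median Problems: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nickel gave $O(M\log M)$ algorithms for finding all solutions of three rectilinear problems with two interacting new facilities and $M$ existing ones: the classical problem, the problem with a forbidden axis-parallel rectangle, and the bicriterial problem. We prove this result, for arbitrary non-negative weights, from one formula that expresses the optimal set through five one-dimensional median problems per coordinate. The rectangle needs sixteen applications of the formula. The Pareto set is found by sorting the zeros of $O(M)$ affine functions. A separate short argument covers forbidden convex polygons with a fixed number of sides.

**Keywords:** Location Theory, Weighted Medians, Pareto Locations, Forbidden Regions

## 1 Introduction

Median problems with forbidden regions are studied in [Batta et al., 1989] and [Hamacher and Nickel, 1992], and median problems with several criteria in [Hamacher and Nickel, 1993]. For two interacting new facilities, both variants are treated in [Nickel, 1993], whose main result we prove again here. The journal paper [Nickel, 1997] considers these problems in $\mathbb R^d$. We know it only through its abstract, so all comparisons refer to the planar paper of 1993.

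Nickel computes the slopes of level curves in the cells of a subdivision. He traces a Pareto set for each coordinate by a walk with eight cases, and then matches the two resulting chains. Our proof needs none of these steps. It shows that the optimal set depends only on the signs of $O(M)$ explicit linear combinations of the weights.

Several ingredients are known. Distinguishing $x_1\ge x_2$ from $x_1\le x_2$, and using weighted sums of the criteria, are ideas in [Nickel, 1993]; the latter goes back to [Geoffrion, 1967] and [Isermann, 1974]. The quadratic analogue of our Theorem 2.2 is the two-variable fused lasso formula, see (3.14) in the arXiv version of [Danaher et al., 2014]. That the unrestricted optimum depends on the order of the coordinates, and not on their distances, was shown with minimum cuts in [Picard and Ratliff, 1978]. We use none of these results, only elementary convexity.

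Let $Ex_m=(a_m,b_m)$, $m=1,\dots,M$, be the existing facilities, with $M\ge2$, and let $X_n=(x_n,y_n)$, $n=1,2$, be the new ones. For weights $w_{mn},v\ge0$ put

$$f(X_1,X_2)=\sum_{n=1}^2\sum_{m=1}^M w_{mn}\,l_1(Ex_m,X_n)+v\,l_1(X_1,X_2).$$

The three problems are the following.

- **(2M)** Find the set $\mathcal X^*(f)$ of all minimizers of $f$.
- **(R2M)** Given $\mathcal R\subseteq\mathbb R^2$, find all minimizers subject to $X_1,X_2\in F:=\mathbb R^2\setminus int(\mathcal R)$.
- **(B2M)** Given two sets of weights, with objectives $f^1,f^2$, find the set $\mathcal X_{par}(f^1,f^2)$ of all Pareto locations. These are the $Z\in\mathbb R^4$ for which no $Z'$ has $f^i(Z')\le f^i(Z)$ for $i=1,2$ with one inequality strict.

Time is counted in arithmetic operations and comparisons. A solution set is returned as a union of polyhedra in $\mathbb R^4$, each given by $O(1)$ inequalities.

**Theorem 1.1.** *For the $l_1$- or $l_\infty$-norm and arbitrary non-negative weights, each of the following can be computed in $O(M\log M)$ time:*

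a) *all optimal solutions of (2M);*

b) *all optimal solutions of (R2M), if $\mathcal R$ is a rectangle or any convex polygon with a fixed number of sides;*

c) *all Pareto locations of (B2M).*

It suffices to treat $l_1$. The map $(x,y)\mapsto\frac12(x+y,y-x)$ turns $l_\infty$-distances into $l_1$-distances [Francis et al., 1992], and convex polygons into convex polygons with the same number of sides.

Section 2 derives the formula. Sections 3, 4 and 5 prove a), b) and c), and each also recovers the corresponding structural theorem of [Nickel, 1993]. Section 6 concludes.

## 2 Basic Concepts

We have $f=f_a(x_1,x_2)+f_b(y_1,y_2)$, where

$$f_a(x_1,x_2)=\varphi_1(x_1)+\varphi_2(x_2)+v|x_1-x_2|,\qquad \varphi_n(x)=\sum_{m}w_{mn}|x-a_m|,$$

and $f_b$ is formed in the same way from the $b_m$. Everything said about $f_a$ also applies to $f_b$. These functions are convex, piecewise linear and non-negative, so they attain their minimum on every non-empty polyhedron.

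Renumber so that $a_1\le\dots\le a_M$, allowing ties and zero weights, and put $a_0=-\infty$, $a_{M+1}=\infty$. Between $a_k$ and $a_{k+1}$ the slope of $\varphi_n$ is

$$s_{nk}=\sum_{m\le k}w_{mn}-\sum_{m>k}w_{mn}\qquad(k=0,\dots,M).$$

Given non-empty closed intervals $J_1,J_2\subseteq\mathbb R$, define five intervals, possibly empty:

$$I_n^{\pm}=\operatorname*{argmin}_{x\in J_n}\big(\varphi_n(x)\pm vx\big)\quad(n=1,2),\qquad I_0=\operatorname*{argmin}_{x\in J_1\cap J_2}\big(\varphi_1(x)+\varphi_2(x)\big).$$

The slopes of the five functions minimized here form the five rows of the *slope table* of $f_a$:

$$s_{1k}+v,\quad s_{1k}-v,\quad s_{2k}+v,\quad s_{2k}-v,\quad s_{1k}+s_{2k}\qquad(k=0,\dots,M).$$

After sorting, prefix sums give the table in $O(M)$ time.

**Lemma 2.1.** *For fixed $a_m$, $J_1$ and $J_2$, the five intervals depend only on the signs of the table entries. They can be found from the table in $O(\log M)$ time.*

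**Proof.** Each row is non-decreasing, so binary search gives the number $p$ of its negative entries and the number $q$ of its non-positive entries. The corresponding function strictly decreases up to $a_p$, is constant on $[a_p,a_q]$, and strictly increases after $a_q$. Its minimizers on a non-empty closed interval $J$ form $J\cap[a_p,a_q]$ if this set is non-empty. Otherwise the function is strictly monotone on $J$, and the minimizer is the appropriate endpoint of $J$; there is none if that endpoint is infinite. □

Now put

$$A^+=\{(x_1,x_2)\in I_1^+\times I_2^-:\ v(x_1-x_2)\ge0\},$$

$$A^-=\{(x_1,x_2)\in I_1^-\times I_2^+:\ v(x_1-x_2)\le0\}.$$

**Theorem 2.2.**

$$\operatorname*{argmin}_{J_1\times J_2}f_a=\begin{cases}A^+&\text{if }A^+\ne\emptyset,\\ A^-&\text{if }A^-\ne\emptyset,\\ \{(x,x):x\in I_0\}&\text{if }A^+=A^-=\emptyset.\end{cases}$$

**Proof.** On $J_1\times J_2$ consider the convex function

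$$g(x_1,x_2)=\big(\varphi_1(x_1)+vx_1\big)+\big(\varphi_2(x_2)-vx_2\big).$$

Its set of minimizers is $I_1^+\times I_2^-$. We have $f_a\ge g\ge\inf g$, and both inequalities are tight exactly on $A^+$. This proves the first case, and the second is symmetric.

A minimizer of $f_a$ with $x_1>x_2$ has a neighbourhood on which $f_a=g$. It is therefore a local, hence global, minimizer of $g$, and so lies in $A^+$. Likewise a minimizer with $x_1<x_2$ lies in $A^-$. In the third case all minimizers thus lie on the diagonal, where $f_a(x,x)=\varphi_1(x)+\varphi_2(x)$. □

## 3 Solving (2M)

**Algorithm for solving (2M)**

1. Sort the coordinates and build the slope tables of $f_a$ and $f_b$.
2. Apply Lemma 2.1 and Theorem 2.2 to each table, with $J_1=J_2=\mathbb R$.
3. **Output:** $\mathcal X^*(f_a)\times\mathcal X^*(f_b)$.

Sorting dominates the running time, which proves Theorem 1.1 a).

**Example 3.1.** Example 3.1 of [Nickel, 1993] has $(a_m)=(1,3,5)$, $(w_{m1})=(4,1,1)$, $(w_{m2})=(2,5,1)$ and $v=2$. The rows $s_{1k}-v$ and $s_{2k}+v$ are $(-8,0,2,4)$ and $(-6,-2,8,10)$. Hence $\mathcal X^*(f_a)=A^-=[1,3]\times\{3\}$.

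We also record the shape of the optimal set (Theorem 3.1 of [Nickel, 1993]). The *construction lines* of $f_a$ are the lines $x_n=a_m$ with $w_{mn}>0$, together with $x_1=x_2$ if $v>0$. They divide the plane into closed *cells*, on each of which $f_a$ is affine.

**Theorem 3.1.** *$\mathcal X^*(f_a)$ is a corner of a cell, an edge of a cell, or a whole cell.*

**Proof.** Two minimizers cannot lie strictly on opposite sides of a construction line. At their midpoint the term of $f_a$ belonging to that line would be below its average at the two points, and no term would be above its average. So the convex set $\mathcal X^*(f_a)$ lies in one cell. The minimizers of an affine function on a cell form a face. □

## 4 Solving (R2M)

We begin with the case worked out in [Nickel, 1993].

**Theorem 4.1.** *For $\mathcal R=[\alpha,\beta]\times[\gamma,\delta]$, all optimal solutions of (R2M) can be found in $O(M\log M)$ time.*

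**Proof.** $F$ is the union of the half-planes $x\le\alpha$, $x\ge\beta$, $y\le\gamma$ and $y\ge\delta$. Choose one of them for $X_1$ and one for $X_2$. Each of the sixteen choices confines each of $x_1,x_2,y_1,y_2$ to a closed interval. Lemma 2.1 and Theorem 2.2, applied to $f_a$ and $f_b$, therefore give all minimizers for that choice. Evaluate $f$ at one point of each of the sixteen sets, and return the sets of least value. □

**Remark.** The algorithm in Section 4 of [Nickel, 1993] returns only pairs with both facilities on $\partial\mathcal R$. This does not suffice for all data. Take $Ex_1=(0,0)$, $Ex_2=(5,0)$, $w_{11}=w_{22}=2$, $w_{12}=w_{21}=0$, $v=1$ and $\mathcal R=[-1,1]^2$. For feasible pairs the triangle inequality gives

$$f\ge5+l_1(Ex_1,X_1)+l_1(Ex_2,X_2)\ge6,$$

and $f=6$ only for $X_1=(1,0)$, $X_2=(5,0)$. Theorem 4.1 includes such cases.

The extension to convex polygons is only indicated in [Nickel, 1993]. It also covers the tilted rectangles that arise from the $l_\infty$-norm. We prove it by nested binary search, an elementary relative of the multidimensional search in [Megiddo, 1984] and [Zemel, 1984].

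**Theorem 4.2.** *If $\mathcal R$ is a convex polygon with $K$ sides, all optimal solutions of (R2M) can be found in $O(M\log M+K^2\log^4M)$ time.*

**Proof.** As above, it suffices to find the minimum and all minimizers on each of $K^2$ products $P$ of two closed half-planes.

The values $a_m$ with $w_{mn}>0$ cut the $x_n$-axis into closed intervals, called *gaps*. Define the gaps of $y_n$ likewise. A *box* is a product of four gaps. On a box, $f$ is the maximum of four affine functions, whose coefficients are available in constant time after sorting and forming prefix sums.

Let $Q\neq\emptyset$ arise from $P$ by confining $4-j$ of the variables to given gaps. We claim that a minimizer on $Q$, and its value, can be found in $O(\log^jM)$ time. For $j=0$ this is a linear program of constant size.

For $j>0$, take a remaining variable $z$ and two adjacent gaps $G_-,G_+$ to the left and right of their common endpoint $t$. We determine a side of $t$ that contains a minimizer. If $Q$ misses the hyperplane $z=t$, it lies on one side, which is found in constant time. Otherwise compute, by induction, the minima $\mu_\pm$ on $Q\cap\{z\in G_\pm\}$.

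Suppose $\mu_-\le\mu_+$, the other case being symmetric. Then some minimizer on $Q$ has $z\le t$. If not, the segment from a point attaining $\mu_-$ to a minimizer on $Q$ would, by convexity, contain a point with $z\in G_+$ and $f<\mu_-\le\mu_+$, which is impossible. The minimizers form a convex set, so $O(\log M)$ such tests locate a gap containing one. A further inductive call proves the claim.

For $j=4$ we obtain a minimizer $Z^*$ on $P$. By the midpoint argument of Theorem 3.1, all minimizers on $P$ lie in one box. They therefore form the union of the polyhedra $\{Z\in B\cap P:f(Z)\le f(Z^*)\}$ over the at most sixteen boxes $B$ containing $Z^*$. □

This proves Theorem 1.1 b). Our algorithms do not need the boundary theorem of [Nickel, 1993] (Theorem 4.1 there), but its level set proof can also be shortened. Here $\mathcal R$ lies in the $(x_1,x_2)$-plane.

**Theorem 4.3.** *Let $\mathcal R\ne\mathbb R^2$ be convex, and let $\mathcal X^*(f_a)$ be bounded and contained in $int(\mathcal R)$. Then all minimizers of $f_a$ on $F$ lie on $\partial\mathcal R$. One of them lies on a construction line that meets $\partial\mathcal R$ in at most two points.*

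**Proof.** Since $\mathcal X^*(f_a)$ is bounded, the level sets of $f_a$ are compact. So the minimum $c$ on $F$ is attained, and $c>\min f_a$. The polygon $L=\{f_a\le c\}$ has interior $\{f_a<c\}\subseteq int(\mathcal R)$. Hence $L$ lies in the closure of $\mathcal R$, and the optimal set $L\cap F$ lies on $\partial\mathcal R$.

A line supporting $\mathcal R$ at an optimal point also supports $L$. It thus contains a vertex $Y$ of $L$, which is optimal. Join the two edges of $L$ at $Y$ by a chord so close to $Y$ that every construction line meeting it passes through $Y$. We have $f_a=c$ at the ends of the chord and $f_a<c$ between them, so $f_a$ is not affine on it. Some construction line therefore crosses the chord at a point of $int(L)\subseteq int(\mathcal R)$. This line contains $Y$, and by convexity it meets $\partial\mathcal R$ at most twice. □

Boundedness is left implicit in [Nickel, 1993] and is necessary. Without it, the construction lines are all parallel and $\partial\mathcal R$ consists of lines parallel to them.

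## 5 Solving (B2M)

For $0\le\lambda\le1$ let

$$f^{(\lambda)}=\lambda f^1+(1-\lambda)f^2,\qquad S(\lambda)=\mathcal X^*(f^{(\lambda)})\neq\emptyset.$$

The function $f^{(\lambda)}$ is again an objective of type (2M). Each of the $10(M+1)$ entries of its two slope tables equals $\lambda e^1+(1-\lambda)e^2$, where $e^1,e^2$ are the corresponding entries for $f^1,f^2$. So an entry either vanishes identically or has at most one zero. Let $\lambda_1<\dots<\lambda_r$ be the zeros in $(0,1)$ of the entries of the second kind. Then $r\le10(M+1)$. Put $\lambda_0=0$ and $\lambda_{r+1}=1$.

**Theorem 5.1.** *$S(\lambda)$ has a constant value $S_i$ on each interval $(\lambda_i,\lambda_{i+1})$, and $\mathcal X_{par}(f^1,f^2)$ is the union of the chain*

$$S_0\subseteq S(\lambda_1)\supseteq S_1\subseteq\dots\subseteq S(\lambda_r)\supseteq S_r .$$

*The ends of the chain are the lexicographic optimal sets:*

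$$S_0=\operatorname*{argmin}_{\mathcal X^*(f^2)}f^1,\qquad S_r=\operatorname*{argmin}_{\mathcal X^*(f^1)}f^2 .$$

**Proof.** On $(\lambda_i,\lambda_{i+1})$ all table entries have constant sign, as does the interaction weight $\lambda v^1+(1-\lambda)v^2$. By Lemma 2.1 and Theorem 2.2, $S(\lambda)$ is constant there. Continuity of $f^{(\lambda)}$ in $\lambda$ gives $S_i\subseteq S(\lambda_i)\cap S(\lambda_{i+1})$.

In particular $S_0\subseteq S(0)=\mathcal X^*(f^2)$. On $S(0)$ we have $f^{(\lambda)}=\lambda f^1+const$, so $S_0$ is the set of minimizers of $f^1$ on $S(0)$. The statement about $S_r$ is symmetric.

A point of $S(\lambda)$ with $0<\lambda<1$ is a Pareto location, because a point dominating it would have a smaller value of $f^{(\lambda)}$.

Conversely, let $Z$ be a Pareto location. Then $(f^1(Z),f^2(Z))$ is a boundary point of the convex set

$$\{(u_1,u_2):\ u_1\ge f^1(Z'),\ u_2\ge f^2(Z')\ \text{for some }Z'\in\mathbb R^4\}.$$

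A supporting line at this point has a non-negative inner normal, which we scale to $(\lambda,1-\lambda)$. Thus $Z\in S(\lambda)$ for some $\lambda\in[0,1]$. If $\lambda=0$, then $Z$ minimizes $f^1$ on $S(0)$, being undominated, and so $Z\in S_0$. If $\lambda=1$, then likewise $Z\in S_r$. In every case $Z$ lies in the chain. □

**Algorithm for solving (B2M)**

1. Build the slope tables for $f^1$ and $f^2$, using the same sorted orders for both.
2. Compute and sort $\lambda_1,\dots,\lambda_r$.
3. For $\lambda=\lambda_1,\dots,\lambda_r$, and for the midpoint of each $(\lambda_i,\lambda_{i+1})$, find $S(\lambda)$ by Lemma 2.1 and Theorem 2.2.
4. **Output:** the union of these $2r+1$ sets.

In Step 3 an entry $\lambda e^1+(1-\lambda)e^2$ is evaluated only when a binary search asks for it. Each of the $O(M)$ sets then costs $O(\log M)$ time. This proves Theorem 1.1 c).

The proof of Theorem 5.1 applies unchanged to one coordinate. For $0<\lambda<1$ the construction lines of the weighted sum are those of the two criteria together. With Theorem 3.1 we therefore obtain Theorem 5.2 of [Nickel, 1993].

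**Corollary 5.2.** *For $\nu\in\{a,b\}$, the set $\mathcal X_{par}(f^1_\nu,f^2_\nu)$ is a chain of $O(M)$ corners, edges and cells that joins the two lexicographic optimal sets.*

**Example 5.1.** In Example 5.1 of [Nickel, 1993] the chain for the first coordinate runs through $(7,5)$, $(5,5)$, $(3,3)$ and $(1,3)$, with transitions at $\lambda=\frac18,\frac27,\frac9{10}$. These are the zeros of the entries

$$s_{13}+v=8\lambda-1,\qquad s_{12}+s_{22}=14\lambda-4,\qquad s_{11}-v=10\lambda-9 .$$

## 6 Conclusions

In each coordinate, the two new facilities either solve independent median problems with linear terms $\pm vx$, or coincide and solve a joint one. This gives all solutions of (2M). The statement remains true under interval constraints, which settles the forbidden axis-parallel rectangle for the $l_1$-norm. It depends on the weights only through the signs of $O(M)$ linear expressions, which settles (B2M). Only forbidden polygons with slanted sides need a further argument.
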